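# Estimating Spatial Covariance Behind a Compositional Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the covariance of a spatial error field can be estimated when the trend is an unknown compositional function of spatially dependent covariates. Let $\alpha<1/2$ be the ratio of the intrinsic smoothness of the trend to its intrinsic dimension. On an expanding lattice with $n$ sites, the covariance at a fixed nonzero lag can be estimated at the rate
$$n^{-1/2}+n^{-2\alpha(\alpha+1)/(2\alpha+1)}.$$
This rate is minimax, with no logarithmic gap, already for sums of two generalized additive models. Root-$n$ estimation is then possible exactly when $\alpha\ge(\sqrt5-1)/4$, whereas the usual analysis of residuals requires $\alpha\ge1/2$. The estimator corrects the residual covariance by reweighting distant pairs of sites so that their covariates imitate those of neighboring pairs. It can be applied to a deep ReLU network fit, and above the threshold it is asymptotically equivalent to the sample covariance of the unobserved errors. The variogram, in contrast, is not root-$n$ estimable for any $\alpha<1/2$.

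## 1 Introduction

A spatial regression divides the variation in a map between a trend, explained by covariates, and a correlated error field. Flexible learners are now commonly used for the trend. The covariance of the error field is still needed for kriging, for standard errors, and for deciding whether any spatial structure remains unexplained. This paper determines how well that covariance can be learned.

Li, Zhu, Ives, Radeloff and Wang (2023) fit the trend by a sparse deep neural network (DNN), assuming the compositional structure of Schmidt-Hieber (2020). If $\alpha=\beta^*/r^*$ is the ratio of intrinsic smoothness to intrinsic dimension, their error under weak dependence is, up to logarithms,
$$\varepsilon_n=n^{-\alpha/(2\alpha+1)}.$$
Their bound depends on the error covariance $\gamma$, which they do not estimate. The natural estimate is the sample covariance of the residuals. However, covariates at neighboring sites are dependent, so the error in the fitted trend is itself autocorrelated and contributes a term of order up to $\varepsilon_n^2$. This leads to the familiar requirement that the trend be learned at rate $n^{-1/4}$ (Chernozhukov et al., 2018), that is, $\alpha\ge1/2$. A twice differentiable trend with five active variables already violates it.

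Covariance estimation under an unknown trend has a long history. Truong and Stone (1994) estimate autoregressive errors together with a nonparametric regression on a covariate series. Hall and Van Keilegom (2003) and Bliznyuk et al. (2012) use differences to remove a trend that is smooth in time or space, and Crujeiras and Van Keilegom (2010) treat parametric nonlinear trends. Zhan and Datta (2023) combine neural networks with a spatial covariance model. More recently, Chen (2026) studies identification of covariances from regression residuals, and Park and Jung (2026) study covariance functionals on dependency graphs with unknown means. To our knowledge, the minimax rate for a compositional trend in dependent covariates has not been determined.

For independent data, two kinds of correction can improve on the usual residual analysis. Higher-order corrections and double cross-fitting (Robins et al., 2008; Newey and Robins, 2018) rely on approximation by linear spaces, which compositional classes do not generally admit at the intrinsic rate. Balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021) have recently been extended to general learners by Gu, Yin, Cai and Fan (2026) and Gu (2026). We borrow the balancing principle, but place the weights on pairs of sites and balance a quadratic form.

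We obtain three results. First, the corrected estimator has error of order $n^{-1/2}+n^{-\alpha}\varepsilon_n$, with no smoothness or knowledge of the covariate distribution. Second, this rate is minimax, which gives the root-$n$ threshold
$$\alpha_0=(\sqrt5-1)/4\approx0.309.$$
Third, intrinsic smoothness and dimension do not by themselves determine the rate for $\gamma$: a single Hölder layer with the same $(\beta^*,r^*)$ can be polynomially easier.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. The paper is theoretical and contains no numerical study. All proofs are in the Appendix.

## 2 Model and Estimator

### 2.1 Model Setup

Let $\mathcal S_n=\{1,\dots,m\}^D$ and $n=m^D$, and let $|s|$ be the maximum norm on $\mathbb Z^D$. We observe $(x_s,y_s)$, $s\in\mathcal S_n$, where $x_s\in[0,1]^d$ and
$$y_s=f_0(x_s)+e_s,\qquad e_s=e_1(s)+e_2(s).\tag{1}$$
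Here $e_1$ is a centered stationary Gaussian field with covariance $\gamma(u)=\operatorname{Cov}\{e_1(0),e_1(u)\}$, and $e_2$ is Gaussian white noise with variance $\sigma^2$. The fields $x,e_1,e_2$ are independent.

Fix a lag $h\ne0$. Our target is $\gamma(h)$. For comparison, we also consider the semivariogram
$$V(h)=\tfrac12E(e_h-e_0)^2=\sigma^2+\gamma(0)-\gamma(h).$$
The constants $F\ge1$, $M\ge2$, $\nu>D$, $\alpha\in(0,1/2)$ and the integer $\ell\ge|h|$ are fixed.

**Assumption 1.** The trend $f_0$ belongs to a known class $\mathcal C$ of functions bounded by $F$, whose sup-norm covering numbers satisfy $\log\mathcal N(\delta,\mathcal C)\lesssim\delta^{-1/\alpha}$ for $\delta\in(0,1]$.

**Assumption 2.** The field $(x_s)_{s\in\mathbb Z^D}$ is strictly stationary with marginal law $\mu$. Its restrictions to sets at distance greater than $\ell$ are independent. The law of $(x_0,x_h)$ has a density $w$ with respect to $\mu\otimes\mu$, and $\int w^2\,d(\mu\otimes\mu)\le M$.

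**Assumption 3.** $|\gamma(u)|\le M(1+|u|)^{-\nu}$ for all $u$, and $M^{-1}\le\sigma^2\le M$.

Let $\mathcal P(\mathcal C)$ be the set of models satisfying these assumptions. Both $\mu$ and $w$ are unknown, and neither need be smooth.

Assumption 1 covers the compositional classes $\mathcal{CS}$ of Li et al. (2023). These consist of functions $g_{L_*}\circ\dots\circ g_0$ between fixed bounded cubes, where each component of $g_i$ is $(\beta_i,C_i)$-Hölder and depends on at most $\tilde r_i$ variables. Put $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$. The intrinsic smoothness and dimension $(\beta^*,r^*)$ are the pair $(\beta_i^*,\tilde r_i)$ with the smallest ratio. Assumption 1 holds for $\mathcal{CS}$ whenever $\alpha\le\beta^*/r^*$; see Section 5.1.

**Example 1.** Let $\beta/r<1/2$ and $d=4r+2$. Write $x=(z_1,z_1',t_1,z_2,z_2',t_2)$ with $z_j,z_j'\in[0,1]^r$ and $t_j\in[0,1]$. Let $\mathcal A(\beta,r)$ consist of the sums of two generalized additive models
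$$f(x)=\sum_{j=1}^2\varphi_j\{g_{j1}(z_j)+g_{j2}(z_j')+g_{j3}(t_j)\},$$
where the $g_{jl}$ are $(\beta,1)$-Hölder and the links $\varphi_j:[-3,3]\to[-1,1]$ are 1-Lipschitz. This is a subset of a class $\mathcal{CS}$ with $L_*=3$, active dimensions $(r,3,1,2)$ and smoothness indices $(\beta,3,1,2)$. For that class, $(\beta^*,r^*)=(\beta,r)$.

### 2.2 Pair-Balancing Estimator

Let $b=\lceil n^{1/\nu}\rceil$, so that $b\to\infty$ and $b=o(m)$. Split the lattice along its first coordinate into
$$I_1=\{s\in\mathcal S_n:s_1\le(m-b)/2\},\qquad I_2=\{s\in\mathcal S_n:s_1>(m+b)/2\}.$$
Let $I$ be one half and $I'$ the other. From the data on $I'$, compute a pilot estimator $\hat f$ with $\|\hat f\|_\infty\le F$.

Put $I^h=\{s\in I:s+h\in I\}$. For $v\in\mathbb R^I$, define
$$Q_I(v)=\frac1{|I^h|}\sum_{s\in I^h}v_sv_{s+h},\qquad \|v\|_I^2=\frac1{|I|}\sum_{s\in I}v_s^2.$$
We identify a function $g$ with the vector $(g(x_s))_{s\in I}$. Let $\mathcal W$ be the space of $I\times I$ matrices with $W_{ss'}=0$ whenever $|s-s'|\le b$, and let
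$$\mathcal G=\{f-\hat f:f\in\mathcal C\}\cup\{0\}.$$
For $\lambda\in(0,1]$, let $\widehat W$ minimize over $\mathcal W$ the criterion
$$\mathcal L(W)=\sup_{g\in\mathcal G}\Big\{\big|Q_I(g)-g^\top Wg\big|-\lambda\|g\|_I^2\Big\}+\frac n\lambda\|W\|_{\rm F}^2.\tag{2}$$
With residuals $\hat e_s=y_s-\hat f(x_s)$, $s\in I$, set
$$\hat\gamma_I=Q_I(\hat e)-\hat e^\top\widehat W\hat e,\qquad \hat\gamma(h)=\tfrac12(\hat\gamma_{I_1}+\hat\gamma_{I_2}).\tag{3}$$

Errors at distant sites are nearly uncorrelated, so the subtracted term in (3) contains almost none of $\gamma$. Criterion (2) makes it reproduce the spurious covariance caused by any possible trend error $g$.

## 3 Computation and Theoretical Results

### 3.1 Computational Aspects

The criterion (2) is strongly convex in $W$, so its minimizer is unique. Evaluating it requires a nonconvex search over $\mathcal C$, and we make no claim of polynomial running time. We consider two pilots.

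* **Net pilot.** Least squares over a minimal $\varepsilon_n$-cover of $\mathcal C$.
* **DNN pilot.** The sparse ReLU estimator of Li et al. (2023), for $\mathcal C=\mathcal{CS}$, $\alpha\le\beta^*/r^*$ and $F\ge\max_iC_i$. We take depth $L\asymp\log n$, width of order $n\varepsilon_n^2$ and sparsity $\tau\asymp n\varepsilon_n^2\log n$, with sufficiently large constants. Training may be inexact: the expected gap $\Delta_n$ between the attained and minimal empirical risks need only satisfy $\Delta_n\lesssim\varepsilon_n^2\log^3n$.

### 3.2 Theoretical Results

Let $R_n$ be the larger of the two pilot risks $E\|\hat f-f_0\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. We first compare $\hat\gamma(h)$ with the infeasible unbiased estimator
$$\gamma^\circ(h)=\tfrac12\{Q_{I_1}(e)+Q_{I_2}(e)\}.$$

**Theorem 1.** *Under Assumptions 1–3, for any pilots and any $\lambda\in(0,1]$,*
$$E|\hat\gamma(h)-\gamma^\circ(h)|\lesssim\lambda(R_n+\varepsilon_n^2)+\frac{n^{-2\alpha}}\lambda.$$

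Thus the correction multiplies the pilot risk by a small factor $\lambda$, at a price of $n^{-2\alpha}/\lambda$. Balancing the two terms gives the rate
$$\rho_n=n^{-\alpha}\varepsilon_n=n^{-2\alpha(\alpha+1)/(2\alpha+1)}.$$
Note that $\rho_n\le n^{-1/2}$ exactly when $4\alpha^2+2\alpha\ge1$, that is, when $\alpha\ge\alpha_0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) With the net pilot and $\lambda=n^{-\alpha}/\varepsilon_n$,*
$$E|\hat\gamma(h)-\gamma(h)|\lesssim n^{-1/2}+\rho_n.$$

*(ii) With the DNN pilot and $\lambda=n^{-\alpha}/(\varepsilon_n\log^{3/2}n)$,*
$$E|\hat\gamma(h)-\gamma(h)|\lesssim n^{-1/2}+\rho_n\log^{3/2}n.$$

*(iii) If $\alpha>\alpha_0$, then in either case $\hat\gamma(h)=Q_{\mathcal S_n}(e)+o_P(n^{-1/2})$. With $c(u)=\gamma(u)+\sigma^21\{u=0\}$,*
$$\sqrt n\{\hat\gamma(h)-\gamma(h)\}\Rightarrow N\Big(0,\sum_{u\in\mathbb Z^D}\{c(u)^2+c(u+h)c(u-h)\}\Big).$$

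The next theorem shows that no estimator does better.

**Theorem 3.** *Let $\alpha=\beta/r<1/2$. Let $\mathcal C\supseteq\mathcal A(\beta,r)$ satisfy Assumption 1; for instance, $\mathcal C$ may be $\mathcal A(\beta,r)$ or the class $\mathcal{CS}$ of Example 1. Then*
$$\inf_{\tilde\gamma}\sup_{\mathcal P(\mathcal C)}E|\tilde\gamma-\gamma(h)|\asymp n^{-1/2}+\rho_n,\qquad \inf_{\tilde V}\sup_{\mathcal P(\mathcal C)}E|\tilde V-V(h)|\asymp\varepsilon_n^2.$$
*Moreover, for some $c>0$, every test of $\gamma\equiv0$ against $\gamma(h)\ge c(n^{-1/2}+\rho_n)$ has worst-case error probabilities summing to at least $1/2$. The lower bounds persist when $\mu$ is uniform, $1/2\le w\le3/2$, $\sigma=1$, and $\gamma(u)=0$ for $|u|>\ell$.*

The two factors of $\rho_n$ correspond to two components of the least favorable trend. The first has amplitude of order $\varepsilon_n$, and its pattern cannot be found in noisy responses. The second has amplitude of order $n^{-\alpha}$ and about $n$ free parameters, which suffices to conceal the dependence between neighboring covariates. Together they imitate a Gaussian moving average whose lag-$h$ covariance is proportional to the product of the amplitudes.

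The testing bound applies in particular to every test of residual autocorrelation. The theorem also contrasts with the traditional preference for the variogram as being less sensitive to trend (Cressie, 1993). For $(\beta,r)=(2,6)$, the covariance is root-$n$ estimable, while the best rate for the variogram is $n^{-2/5}$.

Finally, we compare with a trend that has only one layer, in a setting that includes the covariate and error laws used in the lower bound.

**Proposition 1.** *Suppose Assumptions 2 and 3 hold, $\mu$ is uniform, and $\gamma(u)=0$ for $|u|>\ell$. If $f_0$ is a $(\beta,C)$-Hölder function of the first $r$ coordinates and $\alpha=\beta/r$, then some estimator satisfies*
$$E|\tilde\gamma-\gamma(h)|\lesssim n^{-1/2}+n^{-2\alpha}.$$

For $(\beta,r)=(2,7)$, a single layer therefore permits root-$n$ estimation, whereas the minimax rate in Example 1 is $n^{-36/77}$. The two classes have the same intrinsic smoothness and dimension.

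## 4 Conclusion

The spatial covariance can be estimated faster than the squared error of the fitted trend. In the worst case over compositional structures with given $\alpha<1/2$, the exact exponent is $\min\{1/2,\,2\alpha(\alpha+1)/(2\alpha+1)\}$.

Our analysis assumes a known trend class and covariates with a finite range of dependence. It leaves open the exact rate for each individual compositional structure, and whether the threshold $\alpha_0$ can be reached in polynomial time.

## 5 Appendix

### 5.1 Notation and Definitions

Throughout, $n$ is sufficiently large. Constants in $\lesssim$ depend only on the fixed parameters, and not on $n$, $\lambda$ or the model in $\mathcal P(\mathcal C)$. We write $\|X\|_{L^p}=(E|X|^p)^{1/p}$. Covers have their centers in the class, so $\mathcal N(\delta,\mathcal G')\le\mathcal N(\delta/2,\mathcal G)$ for $\mathcal G'\subseteq\mathcal G$.

Let $k$ be the largest integer strictly below $\beta$. A function on a cube is $(\beta,C)$-Hölder if its partial derivatives of order at most $k$ are bounded by $C$, and those of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $C$.

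In $r$ variables, such functions have log covering number $\lesssim\delta^{-r/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Changing layer $i$ of a composition by $\delta'\le1$ in sup norm changes the composition by $O(\delta'^{\,\beta_i^*/\beta_i})$. Covering that layer at accuracy $c\delta^{\beta_i/\beta_i^*}$, for each of the finitely many choices of active variables, gives
$$\log\mathcal N(\delta,\mathcal{CS})\lesssim\sum_i\delta^{-\tilde r_i/\beta_i^*}\lesssim\delta^{-r^*/\beta^*}.$$

Let $\Sigma$ be the covariance matrix of $(e_s)_{s\in\mathcal S_n}$. Assumption 3 gives
$$\|\Sigma\|_{\rm op}+\|\Sigma^{-1}\|_{\rm op}\lesssim1,\qquad \sum_{|s-s'|>b}\Sigma_{ss'}^2\lesssim nb^{D-2\nu}\le n^{-(1-D/\nu)}.\tag{4}$$

We call the $c_\ell=(2\ell+1)^D$ residue classes of $\mathbb Z^D$ modulo $2\ell+1$ *colors*. By Assumption 2, the pairs $(x_s,x_{s+h})$ are independent as $s$ ranges over one color.

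### 5.2 Proof of Theorem 1

We use two standard empirical process bounds, adapted to the lattice, and then show that good weights exist.

**Lemma 1.** *Let $\mathcal G$ be a fixed class bounded by $2F$, let $I\in\{I_1,I_2\}$, and suppose $\mathcal N=\mathcal N(\delta,\mathcal G)<\infty$ for some $\delta\ge0$. There is a random $\Xi\ge0$ with $\|\Xi\|_{L^2}\lesssim\delta^2+n^{-1}\log(2\mathcal N)$ such that, for all $g\in\mathcal G$,*
$$\|g\|_\mu^2\le8\|g\|_I^2+\Xi,\qquad\|g\|_I^2\le8\|g\|_\mu^2+\Xi.$$

*Proof.* If $0\le X\le1$, then $E\exp(X-2EX)\le1$ and $E\exp(EX/2-X)\le1$. Apply these to $X_s=g_j(x_s)^2/(4F^2)$, where $g_j$ is a center of the cover. Independence within colors and Hölder's inequality across colors give
$$E\exp\Big\{c_\ell^{-1}\sum_{s\in I}(X_s-2EX_s)\Big\}\le1,\qquad E\exp\Big\{c_\ell^{-1}\sum_{s\in I}(EX_s/2-X_s)\Big\}\le1.$$
Let $\Xi_0$ be the maximum over $j$ of $0$, $\|g_j\|_I^2-2\|g_j\|_\mu^2$ and $\|g_j\|_\mu^2-2\|g_j\|_I^2$. A union bound gives
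$$\Pr\big[\Xi_0>8F^2c_\ell\{\log(2\mathcal N)+t\}/|I|\big]\le\exp(-t).$$
Passing from $g$ to its center and back proves the lemma with $\Xi=2\Xi_0+10\delta^2$. ∎

**Lemma 2.** *Let $\mathcal G\ni0$ be a fixed class bounded by $2F$, with $\log\mathcal N(\delta,\mathcal G)\lesssim\delta^{-1/\alpha}$ on $(0,1]$. For $s$ in a set of at most $n$ sites, let $a_s(g)$ be a function of $(x_s,x_{s+h})$ with $a_s(0)=0$. Suppose that, for a random $\Lambda$ and all $g,g'\in\mathcal G$,*
$$\sum_s\{a_s(g)-a_s(g')\}^2\le\Lambda^2\|g-g'\|_\infty^2.$$
*Then, for $p\in\{2,4\}$,*
$$\Big\|\sup_g\Big|\sum_s\{a_s(g)-Ea_s(g)\}\Big|\Big\|_{L^p}\lesssim n^{1/2-\alpha}\|\Lambda\|_{L^p}.$$

*Proof.* It suffices to treat one color. By symmetrization we may consider $\sum_s\xi_sa_s(g)$, with independent random signs $\xi_s$, and condition on the covariates.

Let $\delta_j=2F2^{-j}$, and let $J$ be the first index with $\delta_J\le n^{-\alpha}$. Set $\pi_0g=0$, and let $\pi_jg$ be a nearest center in a minimal $\delta_j$-cover. The vectors $a(\pi_jg)-a(\pi_{j-1}g)$ have Euclidean norm at most $3\Lambda\delta_j$, and there are at most $\exp(C\delta_j^{-1/\alpha})$ of them.

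By the sub-Gaussian maximal inequality, level $j$ contributes $O(\Lambda\delta_j^{1-1/(2\alpha)})$ in conditional $L^p$ norm. Since $\alpha<1/2$, these contributions sum to $O(\Lambda n^{1/2-\alpha})$. By Cauchy–Schwarz, the remainder $a(g)-a(\pi_Jg)$ contributes at most $\sqrt n\,\Lambda\delta_J$. ∎

**Lemma 3.** $E\mathcal L(\widehat W)\lesssim\lambda\varepsilon_n^2+n^{-2\alpha}/\lambda$.

*Proof.* Condition on the data on $I'$. This fixes $\mathcal G$ and, since $b\ge\ell$, leaves the law of $(x_s)_{s\in I}$ unchanged.

Choose a version of $w\ge0$ with $\int w(x,x')\mu(dx')=1$ for every $x$, and put
$$Pg(x)=\int w(x,x')g(x')\mu(dx')=E\{g(x_h)\mid x_0=x\}.$$
The operator $P$ is a contraction for both $\|\cdot\|_\infty$ and $\|\cdot\|_\mu$. For $s\in I^h$, let $J_s=\{s'\in I:|s-s'|>b\}$, so that $|J_s|\asymp n$. Define $W^\circ\in\mathcal W$ by
$$W^\circ_{ss'}=\frac{w(x_s,x_{s'})}{|I^h|\,|J_s|}\quad(s\in I^h,\ s'\in J_s),$$
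with all other entries zero. It suffices to bound $E\mathcal L(W^\circ)$.

For $s'\in J_s$, the variables $x_s$ and $x_{s'}$ are independent, so $E\|W^\circ\|_{\rm F}^2\lesssim n^{-2}$. The expected penalty is therefore $\lesssim1/(n\lambda)\le n^{-2\alpha}/\lambda$. Next, $Q_I(g)-g^\top W^\circ g=T_1(g)+T_2(g)$, where
$$T_1(g)=\frac1{|I^h|}\sum_{s\in I^h}g(x_s)\{g(x_{s+h})-Pg(x_s)\},$$
$$T_2(g)=\frac1{|I^h|}\sum_{s\in I^h}g(x_s)\Big\{Pg(x_s)-\frac1{|J_s|}\sum_{s'\in J_s}w(x_s,x_{s'})g(x_{s'})\Big\}.$$

*The term $T_2$.* Let $Z_s$ be the supremum over $g$ of the absolute value of the expression in braces. The field on $J_s$ is independent of $x_s$. Lemma 2, applied given $x_s$ with $\Lambda^2=\sum_{s'\in J_s}w(x_s,x_{s'})^2$, yields
$$E(Z_s^2\mid x_s)\lesssim n^{-2\alpha}\|w(x_s,\cdot)\|_\mu^2.$$
Hence $EZ_s^2\lesssim n^{-2\alpha}$. Using $|g|Z\le\lambda g^2/4+Z^2/\lambda$ and $|I|\le2|I^h|$, we obtain
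$$E\sup_g\Big\{|T_2(g)|-\frac\lambda2\|g\|_I^2\Big\}\lesssim\frac{n^{-2\alpha}}\lambda.\tag{5}$$

*The term $T_1$.* Its summands $a_s(g)$ are centered. With $\bar g=g-g'$,
$$a_s(g)-a_s(g')=\bar g(x_s)\{g(x_{s+h})-Pg(x_s)\}+g'(x_s)\{\bar g(x_{s+h})-P\bar g(x_s)\}.$$
On $\mathcal G(a)=\{g\in\mathcal G:\|g\|_\mu\le a\}$, Lemma 2 thus applies with
$$\Lambda=3\sqrt n\sup_{\mathcal G(a)}\|g\|_I+\sqrt n\sup_{\mathcal G(a)}\|Pg\|_I.$$
Apply Lemma 1 to $\mathcal G$ and $P\mathcal G$ with $\delta=\varepsilon_n$, noting that $\varepsilon_n^{-1/\alpha}=n\varepsilon_n^2$. This gives $\|\Lambda\|_{L^4}\lesssim\sqrt n(a+\varepsilon_n)$, and so
$$\Big\|\sup_{\mathcal G(a)}|T_1|\Big\|_{L^4}\lesssim n^{-\alpha}(a+\varepsilon_n).$$

Let $r_j=2^j(\varepsilon_n+n^{-\alpha}/\lambda)$ and $X_j=\sup_{\mathcal G(r_j)}|T_1|$. Since $(X-t)_+\le X^4/t^3$ for $X\ge0$ and $t>0$,
$$\begin{aligned}E\sup_g\Big\{|T_1(g)|-\frac\lambda{16}\|g\|_\mu^2\Big\}&\le EX_0+\sum_{j\ge1}E\Big(X_j-\frac{\lambda r_{j-1}^2}{16}\Big)_+\\&\lesssim n^{-\alpha}r_0+\frac{n^{-4\alpha}}{\lambda^3r_0^2}\lesssim\lambda\varepsilon_n^2+\frac{n^{-2\alpha}}\lambda.\end{aligned}$$
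By Lemma 1, we may replace $\lambda\|g\|_\mu^2/16$ by $\lambda\|g\|_I^2/2$ at an expected cost $O(\lambda\varepsilon_n^2)$. Adding (5) completes the proof. ∎

**Proof of Theorem 1.** Fix $I$, and now write $e=(e_s)_{s\in I}$. Let $g_0=f_0-\hat f\in\mathcal G$. Write $Q_I(v)=v^\top Bv$, where $\|B\|_{\rm op}\lesssim1/n$. Then
$$\hat\gamma_I-Q_I(e)=\{Q_I(g_0)-g_0^\top\widehat Wg_0\}+a^\top e-e^\top\widehat We,\tag{6}$$
where $a=(B+B^\top-\widehat W-\widehat W^\top)g_0$.

Both parts of (2) are nonnegative because $0\in\mathcal G$. Hence $n\|\widehat W\|_{\rm F}^2/\lambda\le\mathcal L(\widehat W)$, and the first term of (6) is at most $\mathcal L(\widehat W)+\lambda\|g_0\|_I^2$ in absolute value. Also $E\|g_0\|_I^2=E\|g_0\|_\mu^2\le R_n$, since $\hat f$ is independent of the covariates on $I$.

Let $\mathcal H$ be generated by all covariates and the errors on $I'$. Both $g_0$ and $\widehat W$ are $\mathcal H$-measurable. Write $e=v+e'$ with $v=E(e\mid\mathcal H)$. The Gaussian vector $e'$ is independent of $\mathcal H$ and has covariance $\Sigma'=\Sigma_{II}-\operatorname{Cov}(v)$, with $\|\Sigma'\|_{\rm op}\lesssim1$. By (4),
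$$E\|v\|_2^2=\operatorname{tr}(\Sigma_{II'}\Sigma_{I'I'}^{-1}\Sigma_{I'I})\lesssim n^{-(1-D/\nu)}.$$
Since $v$ is Gaussian, $E\|v\|_2^{2p}\lesssim1/n$ for a sufficiently large fixed $p$.

For the second term of (6),
$$\begin{aligned}E(|a^\top e|\mid\mathcal H)&\lesssim\big(n^{-1/2}+\sqrt n\|\widehat W\|_{\rm F}\big)\|g_0\|_I(1+\|v\|_2)\\&\lesssim\frac1{n\lambda}+\mathcal L(\widehat W)+\lambda\|g_0\|_I^2(1+\|v\|_2^2).\end{aligned}$$
Separating the cases $\|v\|_2\le1$ and $\|v\|_2>1$ gives $\|g_0\|_I^2\|v\|_2^2\le\|g_0\|_I^2+4F^2\|v\|_2^{2p}$. The last summand above therefore has expectation $\lesssim\lambda(R_n+1/n)$.

For the third term, $\widehat W$ is supported on distant pairs, so (4) gives
$$|\operatorname{tr}(\widehat W\Sigma')|\le|\operatorname{tr}(\widehat W\Sigma_{II})|+\|\widehat W\|_{\rm F}E\|v\|_2^2\lesssim\|\widehat W\|_{\rm F}.$$
The conditional variance of $e'^\top\widehat We'$ is at most $2\|\Sigma'\|_{\rm op}^2\|\widehat W\|_{\rm F}^2$. Expanding $e=v+e'$, we get
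$$E(|e^\top\widehat We|\mid\mathcal H)\lesssim\|\widehat W\|_{\rm F}(1+\|v\|_2^2)\le\mathcal L(\widehat W)+\frac\lambda n(1+\|v\|_2^2)^2.$$

Altogether,
$$E|\hat\gamma_I-Q_I(e)|\lesssim E\mathcal L(\widehat W)+\lambda R_n+\frac1{n\lambda}.$$
Apply Lemma 3 and average over the two halves. ∎

### 5.3 Proof of Theorem 2

The following lemma is the usual least squares argument, as in Schmidt-Hieber (2020) and Li et al. (2023). We need it in the population norm.

**Lemma 4.** *Let $\mathcal F$ be bounded by $F$, with $\mathcal N=\mathcal N(\delta,\mathcal F)<\infty$ for some $\delta\in[0,1]$. Let $\hat f\in\mathcal F$ be computed on one half $I$, with expected optimization gap $\Delta_n$. Then*
$$E\|\hat f-f_0\|_\mu^2\lesssim\inf_{f\in\mathcal F}\|f-f_0\|_\infty^2+\Delta_n+\delta+n^{-1}\log(2\mathcal N).$$

*Proof.* For any fixed $f\in\mathcal F$, comparing empirical risks gives
$$E\|\hat f-f_0\|_I^2\le\|f-f_0\|_\infty^2+\Delta_n+2E\langle e,\hat f-f_0\rangle_I.$$
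For the centers $f_j$, put $\eta_j=\langle e,f_j-f_0\rangle_I/\|f_j-f_0\|_I$, with $0/0=0$. Given the covariates, each $\eta_j$ is centered Gaussian with variance $O(1/n)$ by (4). Thus $E\max_j\eta_j^2\lesssim n^{-1}\log(2\mathcal N)$. Replacing $\hat f$ by its center gives
$$2\langle e,\hat f-f_0\rangle_I\le2\delta\|e\|_I+\tfrac12\|\hat f-f_0\|_I^2+\delta^2+3\max_j\eta_j^2.$$
This proves the bound in $\|\cdot\|_I$, and Lemma 1 transfers it to $\|\cdot\|_\mu$. ∎

**Proof of Theorem 2.** For the net pilot, Lemma 4 with $\delta=0$ gives $R_n\lesssim\varepsilon_n^2$.

For the network class $\mathcal F$ of Section 3.1, Schmidt-Hieber (2020, proof of Theorem 1, and Lemma 5 with the remark following it) gives
$$\inf_{f\in\mathcal F}\|f-f_0\|_\infty\lesssim\varepsilon_n,\qquad\log\mathcal N(\delta,\mathcal F)\le(\tau+1)\log\{2^{2L+5}\delta^{-1}(L+1)d^2\tau^{2L}\};$$
see also the Appendix of Li et al. (2023). Taking $\delta=1/n$ yields $R_n\lesssim\varepsilon_n^2\log^3n$.

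The estimator $\gamma^\circ(h)$ is an unbiased Gaussian quadratic form whose matrix has squared Frobenius norm $O(1/n)$. Its variance is $O(1/n)$ by (4). Parts (i) and (ii) now follow from Theorem 1.

If $\alpha>\alpha_0$, Theorem 1 gives $\hat\gamma(h)-\gamma^\circ(h)=o_P(n^{-1/2})$. The difference $\gamma^\circ(h)-Q_{\mathcal S_n}(e)$ is a centered quadratic form. It has $O(n)$ coefficients of size $o(1/n)$ and $o(n)$ coefficients of size $O(1/n)$, so its variance is $o(1/n)$.

Finally,
$$\operatorname{Cov}(e_0e_h,e_ue_{u+h})=c(u)^2+c(u+h)c(u-h)$$
is absolutely summable, so $n\operatorname{Var}Q_{\mathcal S_n}(e)$ converges to the stated variance. Diagonalization gives $\sqrt n\{Q_{\mathcal S_n}(e)-\gamma(h)\}=\sum_i\omega_i(Z_i^2-1)$, with independent standard normal $Z_i$ and $\max_i|\omega_i|\lesssim n^{-1/2}$. Lyapunov's theorem proves (iii). ∎

### 5.4 Proof of Theorem 3

The construction uses two known techniques: Gaussian moment matching, as in Wang et al. (2008) and Shen et al. (2020), and a second-moment calculation of the kind used for spiked matrices (Perry et al., 2018). Lemmas 5 and 6 give the forms we need.

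**Lemma 5.** *For each integer $K\ge1$, there are a 1-periodic Lipschitz function $G$, a number $\varrho\in(0,1)$, and a density $q$ on $[0,1]^2$ with the following properties. The marginals of $q$ are uniform, and $1/2\le q\le3/2$. If $(U,U')\sim q$, then $(G(U),G(U'))$ has the same moments of total degree at most $K$ as a standard bivariate normal vector with correlation $\varrho$.*

*Proof.* Let $\pi_0$ be the Gauss–Hermite quadrature law on $2K+1$ nodes. It has positive weights and matches the standard normal moments through order $2K$. Let $\pi_1$ be uniform on a bounded interval containing the nodes. By invertibility of the Vandermonde matrix, some signed measure $\pi_2$ on the nodes has the same moments of orders $0,\dots,2K$ as $\pi_1$.

For small $c>0$, the measure $\pi_0+c(\pi_1-\pi_2)$ is a probability law with the normal moments through order $2K$. It is supported on the interval and dominates $c\pi_1$, so its quantile function $G_0$ is Lipschitz. Set $G(u)=G_0(2\operatorname{dist}(u,\mathbb Z))$.

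Let $H_j$ be the orthonormal Hermite polynomials. The functions $H_j\circ G$, $0\le j\le K$, are orthonormal on $[0,1]$. Define
$$q(u,u')=\sum_{j=0}^K\varrho^jH_j(G(u))H_j(G(u')),$$
with $\varrho$ small enough that $|q-1|\le1/2$. The marginals are uniform, and
$$EH_i(G(U))H_j(G(U'))=\varrho^i1\{i=j\},\qquad i,j\le K.$$
The bivariate normal law satisfies the same identities. ∎

We extend $q$ periodically. Fix a smooth $\psi$ on $\mathbb R^r$ that equals $1$ on $[0,1]^r$ and is supported in $(-1,2)^r$. For an integer $p\ge1$, divide $[0,1]^r$ into $k=p^r$ cells $C_i=(i+[0,1)^r)/p$, and let
$$A(z)=\sum_{i\in\mathbb Z^r}a_i\psi(pz-i),\qquad a_i\text{ i.i.d. uniform on }[0,1].$$
Three properties follow from the definition.

* On $C_i$, $A$ equals $a_i$ plus a function of the other coefficients.
* On cells whose indices are congruent modulo 3, $A$ depends on disjoint sets of coefficients.
* For some $c_0=c_0(\beta,r)\in(0,1]$, the function $c_0k^{-\alpha}A$ is always $(\beta,1)$-Hölder.

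A *random phase of size $k$* is $\Phi(z,z')=A(z)+A'(z')$, where $A'$ is an independent copy of $A$.

**Lemma 6.** *Let $\Phi$ be a random phase of size $k$, and let $\zeta_1,\dots,\zeta_N$ be i.i.d. uniform on $[0,1]^{2r}$, independent of $\Phi$. Let $p_l(\cdot\mid v)$ be positive densities, 1-periodic in $v$, and put $\bar p_l=\int_0^1p_l(\cdot\mid v)\,dv$. Suppose that*
$$\chi^2(p_l(\cdot\mid v),\bar p_l)\le\kappa\quad\text{for all }l,v.$$
*Given $\Phi$ and the $\zeta_l$, draw $O_l\sim p_l(\cdot\mid\Phi(\zeta_l))$ independently. There is $c_r>0$ such that, if $N\kappa\le c_rk$, the law of $(\zeta_l,O_l)_{l\le N}$ is within total variation $1/8$ of $\bigotimes_l(\mathrm{Unif}\otimes\bar p_l)$.*

*Proof.* Put
$$\Psi_l(v,v')=\int\frac{p_l(o\mid v)p_l(o\mid v')}{\bar p_l(o)}\,do-1,\qquad\Psi=\sum_l\Psi_l.$$
Then $\Psi_l\ge-1$ and $\int_0^1\Psi(v,v')\,dv=0$. By Cauchy–Schwarz, $|\Psi|\le N\kappa$. With $\tilde\Phi$ an independent copy of $\Phi$, the divergence between the two joint laws satisfies
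$$1+\chi^2=E\prod_l\Big\{1+\int\Psi_l(\Phi,\tilde\Phi)\Big\}\le E\exp\Big(\sum_{i,j}X_{ij}\Big),\qquad X_{ij}=\int_{C_i\times C_j}\Psi(\Phi,\tilde\Phi).$$

We have $|X_{ij}|\le B_0:=N\kappa/k^2$. Let $\xi_i$ collect the coefficients of $A,\tilde A$ that affect $C_i$, and let $\eta_j$ collect those of $A',\tilde A'$ that affect $C_j$. Then $X_{ij}$ is a function of $(\xi_i,\eta_j)$. Integrating over the uniform shift $a_i$, or over $a_j'$, gives
$$E(X_{ij}\mid\eta_j)=E(X_{ij}\mid\xi_i)=0.$$

Group the pairs $(i,j)$ by their residues modulo 3, and let $t=9^r$. By Hölder's inequality, it suffices to bound $E\exp(t\sum X_{ij})$ within one group, where all the $\xi_i$ and $\eta_j$ are independent.

In that group, put $Y_i=\sum_jX_{ij}$. Given the $\eta_j$, the $Y_i$ are independent and centered. Symmetrization, the bound $\cosh u\le\exp(u^2/2)$, and Jensen's inequality give
$$E\exp\Big(t\sum_iY_i\Big)\le E\exp\Big(2t^2\sum_iY_i^2\Big)\le\max_iE\exp(2t^2kY_i^2).$$
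Given $\xi_i$, Hoeffding's lemma shows that $Y_i$ is sub-Gaussian with variance proxy $kB_0^2$. Thus $E\exp(uY_i^2)\le(1-2ukB_0^2)^{-1/2}$ whenever $0\le2ukB_0^2<1$. Consequently,
$$1+\chi^2\le\big(1-4\cdot81^rN^2\kappa^2/k^2\big)^{-1/2}.$$
For small $c_r$, this gives $\chi^2\le1/16$. Total variation is at most $\sqrt{\chi^2}/2$. ∎

**Proof of Theorem 3.**

*Upper bounds.* The bound for $\gamma(h)$ is Theorem 2(i). For $V(h)$, use the net pilot and the estimator
$$\frac1{2|I^h|}\sum_{s\in I^h}(\hat e_{s+h}-\hat e_s)^2.$$
The same expression in $e$ is unbiased with variance $O(1/n)$. The two differ by $O(\|g_0\|_I^2)+a^\top e$, where $a$ is $\mathcal H$-measurable and $\|a\|_2\lesssim n^{-1/2}$. The decomposition $e=v+e'$ in Section 5.2 gives $E|a^\top e|\lesssim n^{-1/2}$. The risk is therefore $\lesssim\varepsilon_n^2+n^{-1/2}\lesssim\varepsilon_n^2$.

For the lower bounds, we construct two laws of the data that are close in total variation.

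*Parameters.* Fix $K$ with $(K+1)\alpha/(2\alpha+1)>1$, and take $G,q,\varrho$ from Lemma 5. Let $L_G\ge1$ bound both $\|G\|_\infty$ and the Lipschitz constant of $G$. For a large constant $C$, let $k_1$ and $k_2$ be the smallest $r$th powers of integers such that
$$k_1\ge Cn^{1/(2\alpha+1)},\qquad k_2\ge Cn.$$
Set $\delta_j=c_0k_j^{-\alpha}$ and $\theta_j=\delta_j/L_G$. Then $\theta_1\asymp\varepsilon_n$, $\theta_2\asymp n^{-\alpha}$ and $\theta_2\le\theta_1$.

*The law $\mathbb P_0$.* Draw independent random phases $\Phi_1,\Phi_2$ of sizes $k_1,k_2$. Writing $\zeta_j=(z_j,z_j')$, take
$$f_0(x)=\theta_1G(\Phi_1(\zeta_1)+t_1)+\theta_2G(\Phi_2(\zeta_2)+t_2).$$
This belongs to $\mathcal A(\beta,r)$. Its inner functions are $\delta_jt_j$ and $\delta_j$ times the two summands of $\Phi_j$. Its links are $\varphi_j(u)=\theta_jG(u/\delta_j)$.

Given the phases, let $\zeta_{1s},t_{1s},\zeta_{2s}$, $s\in\mathbb Z^D$, be independent and uniform. Define
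$$U_s=\Phi_1(\zeta_{1s})+t_{1s}\pmod 1.$$
Draw $U_s'\sim q(U_s,\cdot)$, conditionally independently over $s$, and set
$$t_{2s}=U'_{s+h}-\Phi_2(\zeta_{2s})\pmod1,\qquad x_s=(\zeta_{1s},t_{1s},\zeta_{2s},t_{2s}).$$

For fixed phases, $x_s$ is a function of i.i.d. variables attached to $s$ and $s+h$. The field is therefore stationary with range at most $|h|$. The pair $(x_0,x_h)$ has Lebesgue density
$$q\big(\Phi_1(\zeta_{1h})+t_{1h},\ \Phi_2(\zeta_{20})+t_{20}\big),$$
whose marginals are uniform. Thus Assumption 2 holds with $1/2\le w\le3/2$.

Take $e_1=0$ and $\sigma=1$. Then
$$y_s=\theta_1G(U_s)+\theta_2G(U'_{s+h})+e_2(s).\tag{7}$$
Let $\mathbb P_0$ be the law of the data, averaged over the phases. Every component of this mixture has $\gamma\equiv0$ and $V(h)=1$.

*The law $\mathbb P_1$.* Take $f_0=0$, i.i.d. uniform covariates, $\sigma=1$, and
$$e_1(s)=\theta_1Z_s+\theta_2Z'_{s+h},$$
where the $(Z_s,Z_s')$ are i.i.d. standard bivariate normal with correlation $\varrho$. This model belongs to $\mathcal P(\mathcal C)$ for large $n$, and
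$$\gamma(h)=\varrho\theta_1\theta_2\asymp\rho_n,\qquad V(h)-1=\theta_1^2+\theta_2^2-\varrho\theta_1\theta_2\asymp\varepsilon_n^2.\tag{8}$$

We pass from $\mathbb P_0$ to $\mathbb P_1$ in three steps.

*Step 1: removing $\Phi_2$.* Condition on $\Phi_1$ and all $(\zeta_{1s},t_{1s})$. Given also $\Phi_2$ and the $\zeta_{2s}$, the pairs $(t_{2s},y_s)$ are independent. Their densities are
$$p_s(t,y\mid v)=q(U_{s+h},t+v)\,\phi\{y-\theta_1G(U_s)-\theta_2G(t+v)\},\qquad v=\Phi_2(\zeta_{2s}),$$
where $\phi$ is the standard normal density. The average
$$\bar p_s(t,y)=\int_0^1q(U_{s+h},u)\,\phi\{y-\theta_1G(U_s)-\theta_2G(u)\}\,du$$
does not depend on $t$.

Apply Jensen's inequality to $1/\bar p_s$, and use
$$\int\frac{\phi(y-a)^2}{\phi(y-a')}\,dy=\exp\{(a-a')^2\}.$$
Since $q\le3/2$ and $\theta_2\|G\|_\infty\le1$, we get $\chi^2(p_s(\cdot\mid v),\bar p_s)\le\frac32\exp(4)$. As $k_2\ge Cn$, Lemma 6 applies for large $C$.

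Hence $\mathbb P_0$ is within total variation $1/8$ of a law $\mathbb P'$ under which the $(\zeta_{2s},t_{2s})$ are i.i.d. uniform and independent of the other data. The other data are still generated by (7).

*Step 2: removing $\Phi_1$.* Under $\mathbb P'$, we can write $y_s=O_{s,1}+O_{s+h,2}$, where
$$O_s=(\theta_1G(U_s),\theta_2G(U'_s))+N_s,\qquad s\in\mathcal S_n\cup(\mathcal S_n+h),$$
and the $N_s$ are i.i.d. $N(0,\tfrac12\mathrm{Id}_2)$. There are at most $2n$ such sites.

Let $\pi(\cdot\mid u)$ be the density of $O_s$ given $U_s=u$, extended periodically in $u$. Given $v=\Phi_1(\zeta_{1s})$, the pair $(t_{1s},O_s)$ has density $\pi(o\mid v+t)$. Its average over $v$ is $\bar\pi(o)=\int_0^1\pi(o\mid u)\,du$.

Each $\pi(\cdot\mid u)$ is a mixture of laws $N(a,\tfrac12\mathrm{Id}_2)$ with $\|a\|_2\le2\delta_1$. By joint convexity of $\chi^2$, we may take
$$\kappa=\exp(32\delta_1^2)-1\lesssim k_1^{-2\alpha},$$
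with a constant independent of $C$. Since $nk_1^{-2\alpha-1}\le C^{-2\alpha-1}$, Lemma 6 applies again for large $C$.

Hence $\mathbb P'$ is within total variation $1/8$ of a law $\mathbb P''$ under which all covariates are i.i.d. uniform, and the $O_s$ are i.i.d. with density $\bar\pi$, independently of the covariates.

*Step 3: passing to a Gaussian field.* Let $\pi^*$ be the density of $(\theta_1Z_s,\theta_2Z_s')+N_s$. Replacing $\bar\pi$ by $\pi^*$ turns $\mathbb P''$ into $\mathbb P_1$.

Let $\phi_2$ be the density of $N_s$. Its derivatives are integrable, so the degree-$K$ Taylor expansion of $\phi_2(\cdot-a)$ in $a$ has $L^1$ remainder $O(\|a\|_2^{K+1})$. By Lemma 5, the expected Taylor polynomials for $\bar\pi$ and $\pi^*$ coincide. Thus $\|\bar\pi-\pi^*\|_1\lesssim\theta_1^{K+1}$, and
$$\mathrm{TV}(\mathbb P'',\mathbb P_1)\lesssim n\theta_1^{K+1}\to0.$$

*Conclusion.* For large $n$, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. Any test between these laws therefore has error probabilities summing to at least $1/2$. If a parameter equals $\vartheta_0$ on all components of $\mathbb P_0$ and $\vartheta_1$ under $\mathbb P_1$, every estimator satisfies
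$$E_0|\tilde\vartheta-\vartheta_0|+E_1|\tilde\vartheta-\vartheta_1|\ge\tfrac12|\vartheta_1-\vartheta_0|.$$
With (8), this proves the lower bounds $\rho_n$ and $\varepsilon_n^2$.

For the term $n^{-1/2}$, take $f_0=0$, i.i.d. uniform covariates and $\sigma=1$. Compare $e_1=0$ with $e_1(s)=\theta(Z_s+Z_{s+h})$, for which $\gamma(h)=\theta^2$. As in Step 2, the responses are a fixed function of at most $2n$ i.i.d. bivariate normal vectors, with covariance $\tfrac12\mathrm{Id}_2$ or $\tfrac12\mathrm{Id}_2+\theta^2\mathbf 1\mathbf 1^\top$. The Kullback–Leibler divergence of the second law from the first is at most $8n\theta^4$. For $\theta^2=n^{-1/2}/4$, Pinsker's inequality gives total variation at most $1/2$, and the same argument applies. ∎

### 5.5 Proof of Proposition 1

We use double cross-fitting (Newey and Robins, 2018). Take three slabs $S_0,S_1,S_2$ at mutual distance greater than $\ell$, each with at least $n/4$ sites. Their data are independent.

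Divide $[0,1]^r$ into $\lceil n^{1/r}\rceil^r$ equal cubes. Let $\Pi$ be the $L^2(\mu)$ projection onto functions of the first $r$ coordinates that are polynomials of degree at most $\lceil\beta\rceil$ on each cube. Its kernel $\Pi(x,x')$ is $O(n)$ and vanishes unless $x,x'$ lie over the same cube. Taylor's theorem gives $\|f_0-\Pi f_0\|_\infty\lesssim n^{-\alpha}$.

For $j=1,2$, define
$$\tilde f_j(x)=\frac1{|S_j|}\sum_{s\in S_j}\Pi(x,x_s)y_s,\qquad\tilde\gamma=\frac1{|S_0^h|}\sum_{s\in S_0^h}\{y_s-\tilde f_1(x_s)\}\{y_{s+h}-\tilde f_2(x_{s+h})\}.$$
The functions $\xi_j=\tilde f_j-\Pi f_0$ are centered. By finite range and (4), for any fixed $g\in L^2(\mu)$,
$$\operatorname{Var}\Big\{|S_j|^{-1}\sum_{s\in S_j}g(x_s)y_s\Big\}\lesssim\|g\|_\mu^2/n.$$
For fixed points $z_i$ and numbers $a_i$, take $g=\sum_ia_i\Pi(z_i,\cdot)$, whose squared norm is $\sum_{i,i'}a_ia_{i'}\Pi(z_i,z_{i'})$. This gives
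$$E\Big\{\sum_ia_i\xi_j(z_i)\Big\}^2\lesssim\sum_iN_ia_i^2,\tag{9}$$
where $N_i$ counts the points over the same cube as $z_i$. In particular, $E\xi_j(z)^2\lesssim1$.

Put $u_s=y_s-\Pi f_0(x_s)$. Then
$$\tilde\gamma=Q_{S_0}(u)-\frac1{|S_0^h|}\sum_s\xi_1(x_s)\{u_{s+h}-\xi_2(x_{s+h})\}-\frac1{|S_0^h|}\sum_su_s\xi_2(x_{s+h}).$$
Since $u-e$ is independent of $e$ and uniformly $O(n^{-\alpha})$, we have $E|Q_{S_0}(u)-\gamma(h)|\lesssim n^{-1/2}+n^{-2\alpha}$.

Apply (9) to each of the two sums, conditioning on the other two slabs. Given the covariates on $S_0$, the multipliers $u_{s+h}-\xi_2(x_{s+h})$ and $u_s$ have bounded second moments. The expected number of sites whose covariates share a cube with those of a given site is at most $c_\ell+1$. Both normalized sums therefore have second moment $O(1/n)$, which proves the proposition. ∎
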